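# Long-Horizon Error of Threshold Grids for Ergodic Stochastic Control with Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the long-horizon error of the uniform-grid algorithm of Chow and Pavone for control under a nested coherent risk constraint. We treat finite models in which every stationary policy is ergodic, the one-step risk measures are strictly monotone and strictly risk averse, the constraint cost avoids a null set, and the safest policy is not also the cheapest. For horizon $N$ and step $\Delta\le1$, the largest error over all thresholds is $\Gamma\,(N-D^{-1}\log(1/\Delta))_++O(\sqrt N+N\Delta)$, where $\Gamma>0$ is explicit and $D$ is a relative entropy rate. A sublinear error therefore needs exponentially many grid points. For a fixed small step satisfying a no-tie condition, we compute the limiting error per stage at every fixed distance above the smallest feasible threshold. We also prove that, up to an exponentially small term, the value function obeys a Hölder estimate whose constants do not depend on the horizon, and that the exponent cannot in general be one. Finally, we give a graded grid of polynomial size that is accurate at all feasible thresholds.

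## I. Introduction

A controller often has to minimize an expected cost while keeping a second cost acceptably safe. When safety is measured by a nested coherent risk measure [3], Chow and Pavone [2] showed that the problem has a Bellman equation whose state includes a real-valued risk threshold. In [1] they proposed solving this equation on a uniform grid that starts at the smallest feasible threshold, and they stated a sup-norm error bound linear in the step $\Delta$.

That bound [1, Theorem III.8] rests on Lipschitz continuity in the threshold [1, Lemma III.5], and neither holds as stated. There are finitely many deterministic policies, so the value is a step function. Take one state, one stage, and two controls whose cost and constraint cost are $(1,0)$ and $(0,1)$. The error at threshold $1$ equals $1$ whenever $1/\Delta$ is not an integer.

This example says little about long horizons, where one might expect the jumps to wash out. Our objective is to find out what the grid computes over long horizons, and how fine it has to be. The closest existing guarantees avoid this question. Rounding the budget gives optimality up to a small violation of the constraint [4]. Rounding the objective gives an exactly feasible, fully polynomial approximation scheme for criteria that decompose over time and over successor states [5]. The latter is a different algorithm, and we do not claim to improve its running time. Neither approach gives a modulus of continuity for the value, or the error of a threshold grid at a prescribed threshold.

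Our approach is to regard the *slack*, that is, the threshold minus the minimal risk, as a gambler's fortune. Its odds are set by the worst-case transition law, while its outcomes follow the nominal law. Several ingredients have precedents. The martingale property of the threshold appears in [6]. Betting the likelihood ratio is due to Kelly [7], and its near-optimality for reaching a goal quickly is due to Breiman [8]; see also [9]. We use excessive functions as in [10]. Combining a strategy that is good on average with a safe fallback is the idea of beyond-worst-case synthesis [11], and bounded losses from steering a budget are familiar from [12].

Under the assumptions of Section III-B, we obtain four results.

1. Up to an exponentially small term, the value is Hölder continuous in the logarithm of a small slack and in a large slack itself, uniformly in the horizon. No exponent works for all models (Theorem III.9 and Proposition III.10).
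2. The uniform grid has sup-norm error $o(N)$ if and only if $\Delta\le e^{-DN+o(N)}$ (Theorem III.11).
3. For a fixed small step satisfying a no-tie condition, the error per stage at a fixed slack converges. The limit combines a rounding premium with a ruin probability, and it is positive at every nonzero grid point (Theorem III.12).
4. A graded grid with $O(N^3/\eta)$ points has error $O(\eta^\alpha+e^{-\alpha N})$ at all feasible thresholds, for some $\alpha>0$ (Theorem III.13). This addresses the variable-resolution extension suggested in [1].

Section II recalls the model. Section III contains the analysis. Section IV evaluates the constants for the example of [1], and Section V concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the maximum norm, $\operatorname{sp}(Z)=\max Z-\min Z$, $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\omega(s)=s\wedge1$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on the model. They never depend on the horizon, the threshold or the grid. Subscripts, as in $C_B$, indicate further dependence.

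### B. Markov decision processes

The state space $S$ and the control sets $U(x)$ are finite. The kernel $Q(y|x,u)$, the cost $c(x,u)$ and the constraint cost $d(x,u)$ do not depend on time. Let $S(x,u)$ be the support of $Q_{x,u}=Q(\cdot|x,u)$. Vectors attached to a pair $(x,u)$ are indexed by $S(x,u)$. Policies are deterministic and may depend on the history.

We use two standard facts for models in which every stationary policy is irreducible [13], [14]. Let $\bar c(\sigma)$ and $\bar d(\sigma)$ be the long-run averages under a stationary policy $\sigma$, and let $\tau$ be a bounded stopping time.

First, if a policy deviates from $\sigma$ at $M$ stages before $\tau$, the Poisson equation gives
$$\Big|\mathbb E\sum_{k<\tau}\big(c(x_k,u_k)-\bar c(\sigma)\big)\Big|\le C(1+\mathbb EM).\tag{1}$$

Second, let $\mathcal N$ be the convex hull of the invariant state-control distributions of stationary policies. For a level $g$ and a function $b(x,u)$, put
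$$v[b]=\min\{\nu\cdot c:\ \nu\in\mathcal N,\ \nu\cdot b\le g\}.$$
If this program is feasible, there is $\lambda\ge0$ such that $v[b]$ is the least long-run average of $c+\lambda(b-g)$. By the average-cost optimality equation, every policy satisfies
$$\mathbb E\sum_{k<\tau}\big(c(x_k,u_k)-v[b]\big)\ge\lambda\,\mathbb E\sum_{k<\tau}\big(g-b(x_k,u_k)\big)-C_b.\tag{2}$$
The reverse inequality holds, with $+C_b$, if each control used is prescribed by a stationary policy attaining that least average.

### C. Control with dynamic, time-consistent risk constraints

Each pair $(x,u)$ carries a coherent risk measure
$$\rho_{x,u}(Z)=\max_{\xi\in\mathcal U(x,u)}\xi\cdot Z,$$
where $\mathcal U(x,u)$ is a compact convex set of probability vectors on $S(x,u)$. Its subgradients at $Z$ are the maximizers.

We index by the number $n$ of remaining stages. A policy $\pi$ with first control $u$ and continuations $\pi^y$ has risk
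$$R_n^\pi(x)=d(x,u)+\rho_{x,u}\big(y\mapsto R_{n-1}^{\pi^y}(y)\big),\qquad R_0^\pi=0.$$
Let $J_n^\pi(x)$ be its expected total cost, and let $\underline R_n(x)=\min_\pi R_n^\pi(x)$. The *excess* of $\pi$ is $R_n^\pi(x)-\underline R_n(x)$. For a slack $s\ge0$, define
$$W_n(x,s)=\min\{J_n^\pi(x):\ R_n^\pi(x)\le\underline R_n(x)+s\}.$$
The value function of [1] is $V_k(x,r)=W_{N-k}(x,r-\underline R_{N-k}(x))$.

Put
$$\delta_n(x,u)=d(x,u)+\rho_{x,u}(\underline R_{n-1})-\underline R_n(x)\ge0,\qquad \phi_n(z)=\rho_{x,u}(\underline R_{n-1}+z)-\rho_{x,u}(\underline R_{n-1}),$$
where the dependence of $\phi_n$ on $(x,u)$ is suppressed. The excess $e$ of a policy and the vector $e'$ of excesses of its continuations satisfy $e=\delta_n+\phi_n(e')$. The Bellman equation of [2] becomes $W_0=0$ and
$$W_n(x,s)=\min_{u,z}\Big\{c(x,u)+\sum_yQ(y|x,u)\,W_{n-1}(y,z(y))\Big\},\tag{3}$$
subject to
$$z\ge0,\qquad\delta_n(x,u)+\phi_n(z)\le s.\tag{4}$$

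A *plan* is a history-dependent choice of moves $(u,z)$ obeying (4), with next slack $s_{k+1}=z(x_{k+1})$. Thus $W_n$ is the least expected cost of a plan. A plan can always *idle*, by using a control with $\delta_n=0$ and keeping its slack.

## III. Discretization of the risk thresholds over long horizons

### A. Dynamic programming on a grid of slacks

Let $G\subset[0,\infty)$ be locally finite and contain $0$. Define $W_n^G$ by (3) and (4), with $s$ rounded down to $G$ and the entries of $z$ restricted to $G$. The resulting policies are feasible, so $W_n^G\ge W_n$.

The choice $G=\Delta\mathbb Z_{\ge0}$ is the algorithm of [1], and we write $W_n^\Delta$ for it. In [1] the grid is cut off where the constraint becomes void. We let it continue.

The *rounded excess* $\hat e$ of a policy is defined backward in time. It is $0$ when no stage remains. Otherwise it is the least point of $G$ that is at least $\delta_n+\phi_n(\hat e')$. The rounded excesses form a plan on $G$, so
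$$W_n^G(x,s)\le J_n^\pi(x)\quad\text{whenever }s\ge\hat e.\tag{5}$$

### B. Assumptions and the minimal risk

> **Assumptions on the model:**
>
> 1. $|S|\ge2$, and every stationary policy induces an irreducible aperiodic chain.
> 2. Each $\rho_{x,u}$ is *strictly monotone*, meaning that all $\xi\in\mathcal U(x,u)$ are positive on $S(x,u)$. It is also *strictly risk averse*, meaning that $\rho_{x,u}(Z)>Q_{x,u}\cdot Z$ for nonconstant $Z$.

Assumption 2 covers mean-semideviation with coefficient in $(0,1)$, and proper mixtures of the mean with conditional value at risk.

Call $(x,u)$ *branching* if $|S(x,u)|\ge2$. Among any $|S|$ consecutive transitions, at least one starts from a branching pair. Otherwise there would be a deterministic cycle, and a stationary policy following it would violate Assumption 1.

Fix $\beta\in(0,1/2]$ below all entries of all the vectors $\xi$ and $Q_{x,u}$. For $z\ge0$ and real $t$,
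$$\beta\|z\|\le\phi_n(z)\le\|z\|,\qquad\phi_n(z+t)=\phi_n(z)+t.\tag{6}$$
Lowering one entry of $z$ by $t>0$ lowers $\phi_n(z)$ by at least $\beta t$.

**Lemma III.1.** *Under Assumptions 1 and 2 there are $g\in\mathbb R$, $h\in\mathbb R^S$ and $\gamma\in(0,1)$ such that*
$$g+h(x)=\min_u\{d(x,u)+\rho_{x,u}(h)\},\qquad\|\underline R_n-ng-h\|\le C\gamma^n.\tag{7}$$

*Proof.* Write the first equation as $g+h=\mathcal Lh$. For $a\in[1/2,1)$, let $w$ be the fixed point of the contraction $w\mapsto\mathcal L(aw)$, and let $m=\max w$. Then $(1-a)|m|\le\|d\|$. For $y\in S(x,u)$ we have $w(x)\le\|d\|+am-a\beta(m-w(y))$, so
$$a\beta(m-w(y))\le2\|d\|+m-w(x).$$
Starting at a maximizer of $w$, irreducibility bounds $\operatorname{sp}(w)$ uniformly in $a$. A limit point $(g,h)$ of $((1-a)m,\ w-m)$ as $a\to1$ solves the equation.

Let $\varepsilon_n=\underline R_n-ng-h$. Its minimum is nondecreasing in $n$, and its maximum is nonincreasing. If $f(x)$ attains the minimum in (7), then $\varepsilon_n(x)\le\xi\cdot\varepsilon_{n-1}$ for some $\xi\in\mathcal U(x,f(x))$. Choose $i$ so that the $i$-step transition matrix of $f$ is positive. Then $\max\varepsilon_{n+i}\le\max\varepsilon_n-\beta^i\operatorname{sp}(\varepsilon_n)$. Hence $\varepsilon_n$ converges geometrically to a constant, which we add to $h$. ∎

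**Definition III.2.** The constraint cost $d$ is *regular* if:

- (a) the minimum in (7) is attained at a unique control $f(x)$, for each $x$;
- (b) for each $x$ there is $\xi_x$ such that $0\le\rho_{x,f(x)}(h+z)-\rho_{x,f(x)}(h)-\xi_x\cdot z\le C\|z\|^2$ for all $z$;
- (c) $\bar d(\sigma)\ne g$ for every stationary $\sigma\ne f$.

A step $\Delta$ is *stable* if, for every pair $(x,u)$ and every integer vector $z$, the inequality
$$\delta_n(x,u)+\phi_n(\Delta z)\le0\tag{8}$$
either holds for all large $n$ or fails for all large $n$.

Stability is the no-tie condition mentioned above. It is needed only in Theorem III.12.

**Proposition III.3.** *Under Assumptions 1 and 2, Lebesgue-almost every $d$ is regular. If the risk measures are semialgebraic, any given $\Delta$ is stable for almost every $d$.*

*Proof.* Fix a stationary $f$ and write
$$d(x,u)=g+h(x)-\rho_{x,u}(h)+\delta(x,u),\qquad\delta(x,f(x))=0,$$
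with $h$ taken modulo constants. The map $(g,h,\delta)\mapsto d$ is Lipschitz between spaces of equal dimension, so it sends null sets to null sets. Every $d$ arises in this way from some $f$ and some $\delta\ge0$. It therefore suffices to discard null sets of parameters.

Condition (a) fails only when a free coordinate of $\delta$ vanishes. A finite convex function has a second-order expansion at almost every point (Alexandrov's theorem; see [15, Chapter 13]). Together with Lipschitz continuity, this gives (b) for almost every $h$. For (c), the difference $\bar d(\sigma)-g$ is strictly increasing in $\delta(x,\sigma(x))$ whenever $\sigma(x)\ne f(x)$.

For stability, fix one of the countably many triples $(x,u,z)$. If $u\ne f(x)$, the left side of (8) tends to $\delta(x,u)+\rho_{x,u}(h+\Delta z)-\rho_{x,u}(h)$, which is nonzero almost everywhere. If $u=f(x)$, then $\delta_n=0$ for large $n$, by (a). It then suffices that $h$ avoid the boundary of the semialgebraic set $\{h:\rho_{x,u}(h+\Delta z)\le\rho_{x,u}(h)\}$, and this boundary is null. ∎

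> **Assumptions on the costs:**
>
> 3. The constraint cost $d$ is regular.
> 4. The policy $f$ does not minimize $\bar c(\cdot)$ among stationary policies.

Assumptions 1–4 are in force for the rest of this section. Let $P_x=Q_{x,f(x)}$, and let $\mu$ be the invariant law of $P$. Define
$$\ell(x,y)=\log\frac{P_x(y)}{\xi_x(y)},\qquad D=\sum_{x,y}\mu(x)P_x(y)\ell(x,y),\qquad v=v[d],\qquad\Gamma=\bar c(f)-v,$$
where $v[\cdot]$ uses the level $g$ of (7).

To see that $D$ and $\Gamma$ are positive, pick $x_*$ with $(x_*,f(x_*))$ branching. If $h$ were constant on its successors, every element of $\mathcal U(x_*,f(x_*))$ would be a subgradient at $h$. By (b) the risk measure would then be linear, contradicting Assumption 2. Hence $\xi_{x_*}\cdot h>P_{x_*}\cdot h$. This gives $D>0$, and averaging (7) over $\mu$ gives $\bar d(f)<g$. Mixing $f$ with a small share of a cheaper stationary policy now shows that $\Gamma>0$.

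### C. Sensitivity analysis

We first show that (4) is nearly linear when the slack is small.

**Lemma III.4.** *There are $n_0$, $\delta_0\in(0,1)$ and $K\ge1$ with the following properties. For $n>n_0$ we have $\delta_n(x,f(x))=0$, and $\delta_n(x,u)>\delta_0$ for $u\ne f(x)$. For $u=f(x)$ and $z\ge0$, every subgradient $\xi$ of $\phi_n$ at $z$ satisfies*
$$|\log(\xi(y)/\xi_x(y))|\le K(\gamma^n+\|z\|),\tag{9}$$
*and*
$$e^{-K\gamma^n}\,\xi_x\cdot z\le\phi_n(z)\le e^{K(\gamma^n+\|z\|)}\,\xi_x\cdot z.\tag{10}$$

*Proof.* The first claim follows from (7) and (a). The vector $\xi$ is a subgradient of $\rho_{x,f(x)}$ at some $h+w$ with $\|w\|\le\|z\|+C\gamma^n$. By (b), $(\xi-\xi_x)\cdot w'\le C\|w+w'\|^2$ for every $w'$, and hence $\|\xi-\xi_x\|\le4C\|w\|$. Both vectors have entries at least $\beta$, so (9) follows. The subgradient inequalities at $0$ and at $z$ give (10). ∎

For the chain with kernel $P$, put $L_k=\sum_{i<k}\ell(x_i,x_{i+1})$ and $T(a)=\inf\{k\ge0:L_k\ge a\}$, with $T(\infty)=\infty$. Note that $T(a)\ge a/\|\ell\|$.

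**Lemma III.5.** *For all real $a$ we have $\mathbb E(T(a+1)-T(a))^2\le C$. For $0\le a\le\infty$ we have $\mathbb E[T(a)\wedge n]=(a/D)\wedge n+O(\sqrt n)$.*

*Proof.* By the Poisson equation, $L_k=kD+M_k+O(1)$ for a martingale $M$ with bounded increments. Azuma's inequality gives $T(1)$ an exponential tail from every state. The strong Markov property at $T(a)$ proves the first claim, so $\mathbb ET(a)\le C(1+a)$ for $a\ge0$.

The overshoot is bounded, so $DT(a)=a-M_{T(a)}+O(1)$. Also $\mathbb EM_{T(a)}^2\le C(1+a)$. This proves the second claim for $a\le Dn$. Larger $a$ follow by monotonicity. ∎

The next lemma shows how a plan can make its slack grow.

**Lemma III.6.** *After enlarging $n_0$, there is $s_*\in(0,1)$ such that the following hold.*

*(i) From any slack $s\in(0,1]$, a plan using $f$ reaches slack at least $s_*$ by time $T(\log(1/s)+C)$, unless time $n-n_0$ comes first.*

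*(ii) Let $B\ge1$, $s\ge1/B$ and $x,x'\in S$. There is a random $\tau\in\{0,\dots,n\}$ with $\mathbb E\tau\le C_B$ and*
$$W_n(x,s)\le C_B+\mathbb E\,W_{n-\tau}(x',s+B).$$

*Proof.* (i) Let $\Lambda$ be the Perron eigenvalue of the matrix $P_x(y)e^{\ell(x,y)}$, and let $A>0$ be a right eigenvector. Since $\mathbb Ee^{L_k}\ge e^{kD-C}$, we have $\Lambda>1$. Scale $A$ so that $(\sqrt\Lambda-1)A\ge2K/\beta$, and enlarge $n_0$ so that $e^{K\gamma^{n_0}}\le\sqrt\Lambda$. Put $t_*=\min\{\beta/K,\ \beta/(2\|A\|)\}$ and $s_*=t_*/2$.

If $s\ge t_*$, stop at once. Otherwise set
$$t_0=s,\qquad t_{k+1}=t_k\exp\big(\ell(x_k,x_{k+1})-K\gamma^{n-k}\big),\qquad s_k=t_k-A(x_k)t_k^2,$$
and stop when $t_k\ge t_*$. Up to that time, $t_{k+1}\le t_k/\beta$ and $t_k/2\le s_k\le t_k$. With $t=t_k<t_*$, inequality (10) gives
$$\phi_{n-k}(s_{k+1})\le e^{Kt/\beta}\big(t-\sqrt\Lambda A(x_k)t^2\big)\le t-\sqrt\Lambda A(x_k)t^2+2Kt^2/\beta\le s_k.$$
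So the moves obey (4). The bound on the stopping time follows from $t_k\ge se^{L_k-K/(1-\gamma)}$.

(ii) By (6), a plan can set aside any part of its slack at no charge. Set aside $s-1/B$. The plan can also *stake* an amount $t$ on one successor under $f$. It receives $t/(1-\beta)$ at that successor if the pair is branching, and $t$ if not. It receives nothing at the other successors. This obeys (4), because at a branching pair all entries of $\xi$ are at most $1-\beta$.

Proceed in rounds. In each round, use (i) to raise the working slack to $s_*$, keep $s_*/2$, and stake the other half repeatedly along a fixed path to $x'$. Choose the path to pass through $x_*$ often enough that the stake grows to $B+1$. Its length is at most $C_B$, so it is followed with probability at least $1/C_B$. If it is not followed, begin a new round with the half that was kept.

By Lemma III.5, each round has conditional expected length at most $C_B$. Let $\tau$ be the time of success. If time $n-n_0$ comes first, idle and put $\tau=n$. Then $\mathbb E\tau\le C_B$, and the cost before $\tau$ is at most $\|c\|\tau$. ∎

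With a slack of constant size, the risk-neutral value $v$ can be attained.

**Lemma III.7.** *For all $s\ge0$, $W_n(x,s)\ge nv-C(1+s)$. For $s\ge1/B$, $W_n(x,s)\le nv+C_B$.*

*Proof.* A feasible policy has $\mathbb E\sum_kd(x_k,u_k)\le R_n^\pi(x)\le ng+C+s$. So (2) gives the lower bound.

For the upper bound, suppose first that $\lambda>0$. By complementary slackness, an optimizer for $v$ is a mixture of Lagrangian-optimal stationary policies, and its mean constraint cost is $g$. No stationary policy has $\bar d=g$. So two of these policies satisfy $\bar d(\sigma_-)<g<\bar d(\sigma_+)$.

Consider the moves
$$z(y)=s+\underline R_n(x)-d(x,u)-\underline R_{n-1}(y).$$
They obey (4) as long as $z\ge0$. Over any stretch of such moves, the slack changes by $\sum_k(g-d(x_k,u_k))+O(1)$. Fix a block length $m$ for which the change $X$ over a block has mean at least $1$ under $\sigma_-$ and at most $-1$ under $\sigma_+$, from every state and time. Let $K_1$ bound all changes within a block. For small $\theta>0$, we have $\mathbb Ee^{-\theta X}\le1$ under $\sigma_-$ and $\mathbb Ee^{\theta X}\le e^{-\theta/2}$ under $\sigma_+$.

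With slack $s$ and $i$ stages left, put
$$Y_-=e^{-\theta s},\qquad Y_+=e^{\theta s-\theta i/(2m)}.$$
Run a block of $\sigma_-$ if $Y_-\ge Y_+$, and a block of $\sigma_+$ otherwise. The larger term does not increase in mean. The smaller is at most $\sqrt{Y_-Y_+}=e^{-\theta i/(4m)}$, and it grows by a bounded factor.

Start from slack $B_0$. Stop at the first block boundary $\tau$ at which $s<K_1+1$, which we call a *failure*, or $i<n_1$. At time $\tau$,
$$\mathbb E[Y_-+Y_+]\le e^{-\theta B_0}+e^{\theta B_0-\theta n/(2m)}+Ce^{-\theta n_1/(4m)}\le\tfrac12e^{-\theta(K_1+1)},$$
provided that $B_0$ and $n_1\ge m$ are large constants and $n$ exceeds a further constant. Thus failure has probability at most $1/2$. The slack stays at least $1$, and the bound on $Y_+$ gives $\mathbb Es_\tau\le C$. The reverse form of (2) then yields $\mathbb E\sum_{k<\tau}(c(x_k,u_k)-v)\le C$.

If $\lambda=0$, the policy $\sigma_-$ still exists. Use it alone and drop $Y_+$. The same conclusions hold, since no bound on $s_\tau$ is needed.

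Let $E_n=\max_{i\le n,\,y}(W_i(y,B_0)-iv)\ge0$. After a failure, Lemma III.6(ii) bounds the remaining cost in excess of $v$ per stage by $C+E_n$. Without a failure, fewer than $n_1$ stages remain. Short horizons contribute at most $C$. Hence $E_n\le C+E_n/2$, so $E_n\le2C$. A last application of Lemma III.6(ii) covers all $s\ge1/B$. ∎

We can now describe the value near the smallest feasible threshold.

**Lemma III.8.** *For $0\le s\le1$,*
$$W_n(x,s)=nv+\Gamma\,\mathbb E_x[T(\log(1/s))\wedge n]+O(1).\tag{11}$$
*For $0<s'\le s<\infty$,*
$$W_n(x,s')-W_n(x,s)\le C\big(1+\log(s/s')+s-s'\big).\tag{12}$$

*Proof.* Put $a=\log(1/s)$. We may assume $n>n_0$. For the upper bound in (11), idle if $s=0$. Otherwise follow Lemma III.6(i) and then Lemma III.7, and apply (1) and Lemma III.5.

For the lower bound, take any plan and let $\tau=\min\{k:s_k\ge\delta_0\}\wedge(n-n_0)$. Before $\tau$ the plan must use $f$, so $\tau$ is a stopping time of the chain $P$. By (6), $s_\tau\le1/\beta$. By (1) and Lemma III.7, the plan costs at least $nv+\Gamma\mathbb E\tau-C$. If $s=0$, then $\tau=n-n_0$ and we are done.

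For $s>0$, inequality (10) shows that
$$X_k=\frac{s_k}{s}\exp\Big(-L_k-\sum_{i<k}K\gamma^{n-i}\Big),$$
stopped at $\tau$, is a nonnegative supermartingale with $X_0=1$. So $Z=\log\max_{k\le\tau}X_k$ satisfies $\mathbb P(Z>j)\le e^{-j}$. If $\tau<n-n_0$, then $L_\tau\ge a'-Z$, where $a'=a-C$. Therefore $\tau\ge T(a'-Z)\wedge(n-n_0)$. By Cauchy–Schwarz and Lemma III.5,
$$\mathbb E[T(a')-T(a'-Z)]\le\sum_{j\ge0}\mathbb E\big[(T(a'-j)-T(a'-j-1))\mathbf 1_{Z>j}\big]\le C\sum_{j\ge0}e^{-j/2}.$$
Since also $\mathbb E[T(a)-T(a')]\le C$, this proves (11).

Inequality (12) follows by iterating
$$W_n(x,s-\omega(s)/2)\le W_n(x,s)+C.\tag{13}$$
For $s\le1$, (13) follows from (11) and Lemma III.5. For $s>1$, take an optimal policy and delete its last $j$ stages. Its risk drops by at least $\min\underline R_j$. By (7), there is a constant $C_0$ such that
$$W_{n-j}(x,s+C_0)\le W_n(x,s)+j\|c\|\qquad(0\le j\le n).$$
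Now apply Lemma III.6(ii) at slack $s-1/2$, with $x'=x$ and $B=C_0+2$. ∎

These estimates leave room for jumps of constant size. The following theorem rules them out, and it replaces the Lipschitz lemma of [1].

**Theorem III.9.** *Under Assumptions 1–4 there is $\alpha>0$ such that, for all $n$, $x$, $s\ge0$ and $0<\eta\le1/2$,*
$$0\le W_n(x,s-\eta\,\omega(s))-W_n(x,s)\le C(\eta^\alpha+e^{-\alpha n}).$$

*Proof.* Let $\pi$ be optimal at slack $s$, with excess $e_0$. We may assume $e_0>s-\eta\omega(s)$, so that $\omega(e_0)\ge\omega(s)/2$. Follow the path that always moves to a successor whose continuation has the largest excess. Let $e_k$ be the excess at depth $k$. Each continuation is optimal at a slack equal to its own excess, since otherwise we could improve $\pi$.

We claim that there are constants $\kappa\in(0,1)$ and $n_1\ge n_0$ such that
$$\omega(e_{k+1})\ge\kappa\,\omega(e_k)\qquad\text{whenever }n-k>n_1.$$
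If $e_k\le\delta_0$, the control is $f(x_k)$, and (6) gives $e_{k+1}\ge e_k$. If $e_k>\delta_0$, the continuation at depth $k$ costs at most $(n-k)v+C$, by Lemma III.7. Suppose that $e_{k+1}<\kappa$. Then every successor has excess below $\kappa$, so by (11) this continuation costs at least
$$(n-k)v+\Gamma\min\{\log(1/\kappa)/\|\ell\|,\ n_1\}-C.$$
This is impossible for small $\kappa$ and large $n_1$, which proves the claim.

Fix $k\le n-n_1$. Replace the continuation at depth $k$ on this one path by a policy that is optimal at slack $e_k-\omega(e_k)/2$. The excess at the root falls by at least
$$\beta^k\omega(e_k)/2\ge(\beta\kappa)^k\omega(s)/4.$$
By (13), the expected cost rises by at most $C$ times the probability of the path. A branching pair occurs in every $|S|$ steps, so this probability is at most $(1-\beta)^{\lfloor k/|S|\rfloor}$.

Take the largest $k\in\{0,\dots,n-n_1\}$ with $(\beta\kappa)^k\ge4\eta$. The new policy is feasible at slack $s-\eta\omega(s)$, and the bound follows. If there is no such $k$, then $\eta>1/4$ or $n<n_1$, and (13) suffices. ∎

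The exponent must depend on the model.

**Proposition III.10.** *For every $a\in(0,1)$ there are $\epsilon>0$ and a two-state model satisfying Assumptions 1–4 in which, for all large $N$ and $0<\eta\le1/2$,*
$$V_0(x,N-\eta)-V_0(x,N)\ge\epsilon\eta^a.$$
*In this model the estimate of Theorem III.9 fails for every $\alpha>a$.*

*Proof.* Let $S=U=\{0,1\}$, $Q\equiv1/2$, $c=-u$ and $d=x+u$. Let $\rho(Z)=w\max Z+(1-w)\min Z$, where $(1-w)^a=1/2$, so that $1/2<w<1$. Then $f\equiv0$, $g=w$ and $h(x)=x-w$. The risk measure is linear near $h$, and the other stationary policies have $\bar d\in\{1,3/2\}$. So the assumptions hold.

The variable $Y=\sum_kd(x_k,u_k)-N$ is an integer, and the cost of a policy is a constant minus $\mathbb EY$. The policy $u=1-x$ has $Y=0$ and risk $N$.

Put $\epsilon=(2w-1)/w$ and $F=F_1+\epsilon F_2$, where
$$F_1(r)=\max\{r,(1-\epsilon)r\},\qquad F_2(r)=-\big((-r)_+\big)^a.$$
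Then $F$ is increasing, and $F(j)\ge j$ at every integer $j$. Both $F_1$ and $F_2$ satisfy
$$F_i(r-wt)+F_i(r+(1-w)t)\le2F_i(r)\qquad(t\ge0).\tag{14}$$
For $F_1$, this holds because its slopes lie in $[(1-w)/w,\,1]$. For $F_2$, it is clear when $r\ge0$. When $r<0$, the left side is convex in $t$ on $[0,|r|/(1-w)]$, equals $2F_2(r)$ at both endpoints, and decreases afterward.

Let $r_k$ be the constraint cost paid before time $k$, plus the risk of the continuation, minus $N$. The two equally likely values of $r_{k+1}$ are $r_k-wt$ and $r_k+(1-w)t$ for some $t\ge0$. By (14), $F(r_k)$ is a supermartingale, and $r_N=Y$. A policy with risk at most $N-\eta$ therefore has
$$\mathbb EY\le\mathbb EF(Y)\le F(-\eta)\le-\epsilon\eta^a.$$
The slack at threshold $N$ exceeds $1$ for large $N$. The last claim follows by letting $N\to\infty$ and then $\eta\to0$. ∎

### D. Error bound analysis

We begin with the largest error of the uniform grid,
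$$\mathcal E_N(\Delta)=\sup_{x,\,s\ge0}\big(W_N^\Delta(x,s)-W_N(x,s)\big).$$

**Theorem III.11.** *Under Assumptions 1–4, for all $N\ge1$ and $0<\Delta\le1$,*
$$-C\sqrt N\le\mathcal E_N(\Delta)-\Gamma\Big(N-\frac{\log(1/\Delta)}D\Big)_+\le C(\sqrt N+N\Delta).$$
*In particular, $\mathcal E_N(\Delta_N)=o(N)$ if and only if $\liminf_N N^{-1}\log(1/\Delta_N)\ge D$. At a slack with $\omega(s)\ge2N\Delta$, the error is at most $C(N\Delta/\omega(s))^\alpha+Ce^{-\alpha N}$.*

*Proof.* By induction and (6), $\hat e\le e+n\Delta$, and $\hat e=0$ when $e=0$. So (5) gives
$$W_N(x,s)\le W_N^\Delta(x,s)\le W_N(x,(s-N\Delta)_+).\tag{15}$$
The last assertion now follows from Theorem III.9.

Put $H=W_N(x,0)-W_N(x,\Delta)$. By (11) and Lemma III.5,
$$H=\Gamma(N-D^{-1}\log(1/\Delta))_++O(\sqrt N).$$
The slack $\Delta/2$ is rounded to $0$, so by (12) the error there is at least $H-C$. For $s\le2N\Delta$, inequalities (15) and (12) bound the error by
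$$W_N(x,0)-W_N(x,2N\Delta)\le H+C(1+\log N+N\Delta).$$
For $s>2N\Delta$, they bound it by $C(1+N\Delta)$. ∎

The lower bound just proved comes from rounding the initial threshold. We now show that a linear error also occurs at the grid points themselves, and we compute it.

Fix a stable $\Delta$. A *bet* at $x$ is a pair $(u,z)$, with $z$ an integer vector, that satisfies (8) for all large $n$. Consider a gambler with integer fortune $j\ge0$. At state $x$ the gambler chooses a bet with $j+z\ge0$. The next state $y$ is drawn from $Q_{x,u}$, and the fortune becomes $j+z(y)$. Let $\Theta_B(j)$ be the supremum of the probability of reaching a fortune of at least $B$. The *ruin probability* is
$$q_j=1-\lim_{B\to\infty}\Theta_B(j).$$
It does not depend on the initial state, because the *null bet* $(f(x),0)$ lets the gambler wait for any state.

For a pair $(u,z)$ at $x$, put $Z=h+\Delta z+d(x,u)-g-h(x)$. The left side of (8) equals $\rho_{x,u}(Z)+O(\gamma^n)$, uniformly in $z$. Define the *rounding premium* and the associated risk-neutral value by
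$$p^\Delta(x,u)=\inf\{-Q_{x,u}\cdot Z:\ (u,z)\text{ is a bet at }x\},\qquad v^\Delta=v[d+p^\Delta].$$

**Theorem III.12.** *Under Assumptions 1–4 there is $\Delta_0>0$ such that the following holds for every stable $\Delta\le\Delta_0$. For each state $x$ and fixed slack $s>0$, with $j=\lfloor s/\Delta\rfloor$,*
$$\lim_{N\to\infty}\frac{W_N^\Delta(x,s)-W_N(x,s)}N=q_j\,\Gamma+(1-q_j)(v^\Delta-v).$$
*Moreover, $\beta^j\le q_j\le Ce^{-j/C}$ and $0\le v^\Delta-v\le C\Delta$.*

*Proof. The premium.* Every bet has $Q_{x,u}\cdot Z\le\rho_{x,u}(Z)\le0$. Choosing $z$ so that all entries of $Z$ lie in $[-\Delta,0)$ gives a bet. Hence $0\le p^\Delta\le\Delta$.

Take $\Delta_0<g-\bar d(f)$. Then $f$ is strictly feasible for the program defining $v^\Delta$, so $v\le v^\Delta\le\bar c(f)$. Mixing an optimizer for $v$ with a share $\Delta/(g-\bar d(f))$ of $f$ gives $v^\Delta\le v+C\Delta$.

By strict risk aversion and compactness, $\rho_{x,u}(Z)-Q_{x,u}\cdot Z\ge\operatorname{sp}(Z)/C$. So the integer vectors that satisfy (8) for some $n$ and have $-Q_{x,u}\cdot Z\le\Delta$ form a finite set. Thus the infimum defining $p^\Delta$ is attained. By stability, when $n$ is large, every solution of (8) has $-Q_{x,u}\cdot Z\ge p^\Delta(x,u)$.

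It follows that, under any plan on the grid, $s_k+h(x_k)$ has conditional mean increment at most $g-(d+p^\Delta)(x_k,u_k)$, except in the last $C_\Delta$ stages. The slack stays nonnegative, so (2) gives
$$W_n^\Delta(x,s)\ge nv^\Delta-C_\Delta(1+s).\tag{16}$$

*The ruin probability.* By (6) and Lemma III.4, every non-null bet has a negative entry. It therefore lowers the fortune with probability at least $\beta$, and it cannot be placed at fortune $0$. With probability at least $\beta^j$, every non-null bet placed is lost. Hence $q_j\ge\beta^j$.

Since $\xi_{x_*}\ne P_{x_*}$, there is an integer vector $z$ with $\xi_{x_*}\cdot z<0<P_{x_*}\cdot z$. By (b), the pair $(f(x_*),z)$ is a bet if $\Delta_0$ is small. Place it at each visit to $x_*$, and place null bets elsewhere. The fortune then follows a random walk with bounded steps and positive drift. It falls below $\|z\|$ with probability at most $Ce^{-j/C}$, and otherwise it tends to infinity.

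By Lemma III.7, $W_N(x,s)/N\to v$. It remains to prove that
$$W_N^\Delta(x,s)/N\to v^\Delta+q_j(\bar c(f)-v^\Delta).\tag{17}$$

*Lower bound in (17).* Fix $B>j$. At a fortune below $B$, the next fortune is at most $B/\beta$, so only finitely many moves are possible. By stability, all admissible ones are bets when more than some number $n_B$ of stages remain. Given a plan on the grid, let $\tau$ be the first time its fortune is at least $B$, or $N-n_B$ if that is earlier. Then $\mathbb P(\tau<N-n_B)\le\Theta_B(j)$.

Before $\tau$, the non-null bets cannot include $B$ consecutive losses. Their expected number is therefore at most $B\beta^{-B}$. Apply (1) before $\tau$ and (16) afterward. The plan costs at least
$$Nv^\Delta+(\bar c(f)-v^\Delta)\,\mathbb E\tau-C_{B,\Delta}.$$
Divide by $N$, let $N\to\infty$, and then let $B\to\infty$.

*Upper bound in (17).* Fix $\varepsilon>0$. Since $f$ is strictly feasible, some periodic schedule of long blocks of stationary policies has average cost at most $v^\Delta+\varepsilon$ and average $d+p^\Delta$ strictly below $g$. Run this schedule with bets that attain $p^\Delta$. By the law of large numbers, its cumulative gain tends to infinity almost surely. So there is $B$ such that, from any fortune of at least $B$, all its bets can be placed with probability at least $1-\varepsilon$.

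Choose a strategy that reaches $B$ within a fixed number of stages with probability at least $1-q_j-\varepsilon$. On success, run the schedule. Idle if the strategy fails or if a scheduled bet cannot be placed. Only finitely many different bets are used, so this is a plan on the grid if we also idle during a bounded number of final stages. By (1), its cost per stage is at most $v^\Delta+q_j(\bar c(f)-v^\Delta)+C\varepsilon+o(1)$. ∎

The term $v^\Delta-v$ has the order in $\Delta$ anticipated in [1]. The ruin term does not: at the $j$th grid point it is at least $\beta^j\Gamma$, however small the step is.

Theorem III.9 suggests spacing the points geometrically near zero. Let $\delta_{\min}>0$ be the minimum of $1$ and the infimum of all positive values $\delta_n(x,u)$. It is positive by Lemma III.4. Put $\omega_N(t)=t\wedge(1/N)$. The *graded grid* $G$ consists of $0$ and the points
$$t_0=\delta_{\min}\beta^N,\qquad t_{i+1}=t_i+(\eta/N)\,\omega_N(t_i)$$
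that do not exceed $N\operatorname{sp}(d)+1$. It has $O(N^3/\eta)$ points, and it does not depend on $c$.

**Theorem III.13.** *Under Assumptions 1–4 there is $\eta_0>0$ such that, for all $N\ge1$, $0<\eta\le\eta_0$, $x\in S$ and $s\ge0$, the graded grid satisfies*
$$0\le W_N^G(x,s)-W_N(x,s)\le C(\eta^\alpha+e^{-\alpha N}).$$

*Proof.* We show by induction on $n\le N$ that every policy has $\hat e\le e+a_n\omega_N(e)$, where $a_0=0$ and $a_n\le1$. Since $e\le N\operatorname{sp}(d)$, the cutoff of the grid then plays no role.

If $e=0$, then $\hat e=0$. Otherwise $e\ge t_0$, by (6) and the definition of $\delta_{\min}$. Let $\tilde e=\delta_n+\phi_n(\hat e')\ge e$, and let $\xi$ be a subgradient of $\phi_n$ at $\hat e'$. Then
$$\tilde e\le e+a_{n-1}\,\xi\cdot\omega_N(e').$$

We claim that $\xi\cdot\omega_N(e')\le\theta_n\omega_N(e)$, where $\theta_n=\exp(C(\gamma^n+1/N))$. This is clear if $e\ge1/N$. If $e<1/N$, then $\|e'\|\le e/\beta$ and $\|\hat e'\|\le2/(\beta N)$. When $n>n_0$ and $N\ge1/\delta_0$, the control is $f(x)$, and (9) and (10) give $\xi\cdot e'\le\theta_n\phi_n(e')=\theta_ne$. In the remaining cases $\gamma^n+1/N$ is bounded below, so $\xi\cdot e'\le e/\beta$ suffices.

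Rounding $\tilde e$ up to the grid adds at most
$$(\eta/N)\,\omega_N(\tilde e)\le(\eta/N)(1+\theta_na_{n-1})\,\omega_N(e).$$
So we may take $a_n=(1+\eta/N)\theta_na_{n-1}+\eta/N$. The product $\theta_1\cdots\theta_N$ is bounded, so $a_n\le C_1\eta$ for a constant $C_1\ge1$. Choosing $\eta_0=1/(2C_1)$ closes the induction.

Now (5) gives $W_N^G(x,s)\le W_N(x,s-C_1\eta\,\omega(s))$, and Theorem III.9 completes the proof. ∎

**Remark III.14.** A backup at one grid point still examines up to $|U(x)||G|^{|S|}$ moves. For a fixed model, the graded grid reaches error $\varepsilon+Ce^{-\alpha N}$ with a number of risk evaluations polynomial in $N$ and $1/\varepsilon$. The exponential dependence on $|S|$ noted in [1] remains.

## IV. Numerical Example

Consider the three-state, two-control example of [1, Section IV], in which
$$\rho(Z)=\mathbb EZ+0.2\,\big(\mathbb E[(Z-\mathbb EZ)_+^2]\big)^{1/2}.$$
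The figures below are rounded solutions of (7) and of the linear program for $v$. They are not simulation results.

The policy $f$ uses control $2$ in every state, with
$$g\approx0.2733,\qquad h-h(3)\approx(0.3138,\ 0.1548,\ 0).$$
No entry of $h$ equals one of its conditional means under $f$, so the risk measures are smooth at $h$. The policy that uses control $1$ only in state $1$ has $\bar d\approx0.2721$. Every other stationary policy different from $f$ has $\bar d>0.3$. Thus $d$ is regular, and
$$D\approx0.01255,\qquad\bar c(f)\approx4.441,\qquad v\approx4.031,\qquad\Gamma\approx0.41.$$

The leading term in Theorem III.11 is about $0.41(N-550)_+$ for $\Delta=10^{-3}$, and about $0.41(N-1100)_+$ for $\Delta=10^{-6}$. Doubling the number of grid points postpones its onset by only about $55$ stages. The horizon $N=3$ used in [1] is far too short to show this effect.

## V. Conclusion

For ergodic models satisfying Assumptions 1–4, we have found the long-horizon error of the uniform threshold grid. A small slack can be compounded at the exponential rate $D$, and a uniform grid either discards it or exposes it to ruin. A Hölder estimate takes the place of the Lipschitz property, and it leads to an accurate graded grid of polynomial size.

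The analysis does not cover ties in (7), or risk measures that are not strictly monotone, which include pure conditional value at risk in general. The best Hölder exponent of a given model and the least size of an accurate threshold grid also remain open.
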